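# Axioms for universal recovery: uniqueness of the JRSWW map among stable retrodiction families

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retrodiction family assigns a reverse channel to every channel equipped with a faithful prior and a faithful prediction. We call a family *stable* if it respects isomorphisms, idle spectator systems, and the adjoining and discarding of independent ancillas. Compositionality is not assumed. We prove that a stable family is continuous in the prior exactly when it is the average of the rotated Petz recovery maps over a single probability measure $\mu$ on $\mathbb R$. Without assuming continuity, we prove that a stable family obeys a dimension-independent recovery bound exactly when it is such an average with $\mu$ absolutely continuous. The best constant in its fidelity bound is then the essential supremum of $d\mu/d\beta$, where $\beta$ is the measure of Junge–Renner–Sutter–Wilde–Winter (JRSWW). Hence the JRSWW map is the only stable family that satisfies their strengthened data-processing inequality. These results hold both for families on finite-dimensional $C^*$-algebras and for families on all von Neumann algebras with faithful normal states. In finite dimensions, we also show that the Petz map is the only stable family that is involutive.

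## 1. Universal recovery versus retrodiction

Quantum information theory uses two standard rules for reversing a channel $\mathcal E$ with respect to a prior $\alpha$. One is the Petz recovery map [Pe88]. The other is the universal recovery map of Junge, Renner, Sutter, Wilde, and Winter [JRSWW18], which grew out of [FR15, Wi15]. It averages the rotated Petz maps against the probability measure
$$d\beta(t)=\frac{\pi\,dt}{\cosh(2\pi t)+1},$$
and for every state $\rho$ it satisfies
$$D(\rho\|\alpha)-D\big(\mathcal E(\rho)\|\mathcal E(\alpha)\big)\ \ge\ -\log\operatorname{Fid}\big(\rho,\mathscr R_{\alpha,\mathcal E}(\mathcal E(\rho))\big).\tag{1.1}$$
Here $D$ is the relative entropy and $\operatorname{Fid}(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$. Because (1.1) involves no dimension, it is useful for very large systems, for example in entanglement wedge reconstruction [CHPSSW19].

Parzygnat and Buscemi [PB23] compared the two rules axiomatically. They showed that the Petz map respects all sequential and parallel composites, as requested of a recovery map in [LW18], and that the JRSWW map does not. The latter has only a weaker *stabilization property*. They asked whether their full list of axioms characterizes the Petz map. Surace, Li, and Buscemi [SLB26] proved this for matrix algebras, and Ono and Umekawa [OU26] for finite-dimensional $C^*$-algebras. Both works also obtain the rotated Petz maps when involutivity is replaced by continuity. The von Neumann algebraic framework was set up in [KP26].

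These characterizations assume compositionality, so they do not apply to the JRSWW map. They leave the following questions.

- Which rules are possible if compositionality is dropped and only stabilization is kept?
- Which of those rules recover information with an error bound independent of the dimension?
- The measure $\beta$ enters the proof of (1.1) through complex interpolation. Would another measure, or a rule not built from Petz maps at all, work equally well?

We answer these questions for faithful priors and predictions. We consider rules that return a channel taking the prediction back to the prior, and we impose three conditions.

1. The identity is reversed by the identity. Relabeling the input and output by isomorphisms relabels the reverse channel in the same way.
2. A spectator system, independent under the prior and untouched by the channel, is untouched by the reverse channel.
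3. Adjoining an independent ancilla before the channel is reversed by discarding it. Discarding a part of the output that is independent under the prediction is reversed by preparing it again.

We call such rules *stable*. The conditions follow from the inverting and stabilization properties of [PB23]. They mention neither linearity nor modular rotations.

Theorem 4.3 shows that the stable rules continuous in the prior are precisely the averaged rotated Petz maps. Theorem 5.4 assumes no continuity. It shows that a stable rule satisfies (1.1), with the left side multiplied by a constant $C$, if and only if it is an averaged rotated Petz map whose measure obeys $\mu\le C\beta$. For $C=1$ this forces $\mu=\beta$. Thus stability and (1.1) determine the JRSWW map on every channel with faithful prior and prediction. The unrotated Petz map was already known to violate (1.1) [Bh23]. Our theorem excludes every stable alternative.

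Several ideas in the proofs come from earlier work. Comparing a rule with the Petz map, deriving affinity from controlled swaps, and compensating weights with ancillas are ideas of [SLB26]. Their circuit runs two arbitrary channels in parallel, which our axioms do not cover. We use instead a locality statement for classical flags, a relative of the statement in [OU26] that the retrodiction of an outcome depends only on its effect. Decomposing maps by frequency is standard in the theory of asymmetry [MS14]. The relation between $\beta$ and the derivative of the logarithm appears in [SBT17]. The sufficiency half of Theorem 5.4 follows quickly from [JRSWW18, FH22], and our contribution there is the necessity.

The body of the paper contains the complete proofs in finite dimensions. The three further arguments needed for von Neumann algebras are in the appendices.

## 2. Retrodiction without compositionality

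We work in the Heisenberg picture. Standard facts about modular theory and relative entropy can be found in [Ta03, OP93].

**Definition 2.1.** An object of $\mathbf W$ is a pair $(M,\varphi)$, where $M$ is a von Neumann algebra and $\varphi$ is a faithful normal state. A morphism $T:(M,\varphi)\to(N,\psi)$ is a normal unital completely positive (CP) map with $\psi T=\varphi$. We call $\psi$ the *prior* and $\varphi$ the *prediction*. The full subcategory of finite-dimensional objects is $\mathbf{States}$. We write $\mathbf C$ for either category.

Taking Hilbert–Schmidt adjoints turns $\mathbf{States}$ into the category of the same name in [PB23]. Isomorphisms are the state-preserving $*$-isomorphisms. Tensor products of objects carry product states. For an ancilla $(L,\lambda)$, put
$$\iota:M\to M\otimes L,\quad \iota(x)=x\otimes1,\qquad\qquad \iota^\sharp=\mathrm{id}\otimes\lambda:M\otimes L\to M.$$

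**Definition 2.2.** A ***retrodiction family*** on $\mathbf C$ assigns to every morphism $T:(M,\varphi)\to(N,\psi)$ a morphism $\mathscr R(T):(N,\psi)\to(M,\varphi)$. It is ***stable*** if the following hold whenever the composites are defined.

- **(S1)** $\mathscr R(\mathrm{id})=\mathrm{id}$, and $\mathscr R(\alpha T\alpha')=\alpha'^{-1}\mathscr R(T)\alpha^{-1}$ for isomorphisms $\alpha,\alpha'$.
- **(S2)** $\mathscr R(T\otimes\mathrm{id})=\mathscr R(T)\otimes\mathrm{id}$.
- **(S3)** $\mathscr R(T\iota)=\iota^\sharp\mathscr R(T)$ and $\mathscr R(\iota^\sharp T)=\mathscr R(T)\iota$.

By (S1), we may suppress reorderings of tensor factors.

Represent $M$ in standard form on $H_M$, with state vector $\xi$, modular conjugation $J$, and modular operator $\Delta$. Put
$$\gamma_t(x)=\Delta^{-it}x\Delta^{it},\qquad \langle\!\langle x,y\rangle\!\rangle=\langle\Delta^{1/4}x\xi,\Delta^{1/4}y\xi\rangle=\langle\xi,JxJ\,y\xi\rangle .$$
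Thus $\gamma$ is the modular group with time reversed, and $\langle\!\langle\cdot,\cdot\rangle\!\rangle$ is the KMS inner product. If $\varphi$ has density matrix $d$, then $\gamma_t(x)=d^{-it}xd^{it}$ and $\langle\!\langle x,y\rangle\!\rangle=\operatorname{tr}(d^{1/2}x^*d^{1/2}y)$. An element $x$ has ***frequency*** $s$ if $\gamma_t(x)=e^{ist}x$ for all $t$. The elements of frequency zero form the *centralizer*.

The Petz map $T^\sharp$ is the adjoint of $T$ for the KMS inner products. It is a morphism. The operation $\sharp$ is involutive, reverses composites, preserves tensor products, and inverts isomorphisms [AC82, Pe88, KP26]. Morphisms are contractions for the KMS norm.

**Definition 2.3.** For a probability measure $\mu$ on $\mathbb R$, the ***averaged rotated Petz family*** is
$$\mathscr R^{\mathrm P,\mu}(T)=\int\gamma_t\,T^\sharp\,\gamma_{-t}\,d\mu(t),$$
with the integral taken pointwise in the ultraweak topology. The choice $\mu=\delta_t$ gives the rotated family $\mathscr R^{\mathrm P,t}$, and $\mu=\beta$ gives $\mathscr R^{\mathrm{JRSWW}}$.

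Isomorphisms, $\iota$, and $\iota^\sharp$ are *covariant*, meaning that they intertwine the groups $\gamma$. Also, $\gamma$ acts factorwise on tensor products. Hence every $\mathscr R^{\mathrm P,\mu}$ is stable.

The stabilization property of [PB23] requires compositionality and tensoriality for each pair of morphisms of which one is covariant. Together with the inverting property, it implies (S1)–(S3). For (S3), use that the unit $\mathbb C\to L$ and the state $L\to\mathbb C$ are the only morphisms between these objects, so $\mathscr R$ exchanges them.

## 3. The linearity of stable families

Call a morphism ***elementary*** if it is a composite of isomorphisms and maps $\iota,\iota^\sharp$. Tensor products of elementary morphisms are elementary.

**Definition 3.1.** A ***twist*** assigns to each morphism $T$ a morphism $F(T)$ with the same source and target, so that
$$F(\mathrm{id})=\mathrm{id},\qquad F(CTC')=CF(T)C',\qquad F(T\otimes\mathrm{id})=F(T)\otimes\mathrm{id}\tag{3.1}$$
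for all elementary $C,C'$.

If $\mathscr R$ is stable, then both $T\mapsto\mathscr R(T^\sharp)$ and $T\mapsto\mathscr R(T)^\sharp$ are twists. The two composites missing from (S3) are covered by $\iota T=(T\otimes\mathrm{id})\iota$ and $T\iota^\sharp=\iota^\sharp(T\otimes\mathrm{id})$. For either twist, $\mathscr R=\mathscr R^{\mathrm P,\mu}$ is equivalent to $F=F^\mu$, where
$$F^\mu(T)=\int\gamma_tT\gamma_{-t}\,d\mu(t).$$

Let $\mathcal L_+(M,N)$ be the cone of normal CP maps $T$ with $\psi T\le c\varphi$ for some $c$, and let $\mathcal L(M,N)$ be its complex span. These classes are closed under composition and tensor products. In finite dimensions, $\mathcal L$ contains every linear map.

**Lemma 3.2.** *Every twist extends to linear maps on the spaces $\mathcal L(M,N)$ that preserve $\mathcal L_+$ and satisfy (3.1).*

*Proof.* Let $\mathbb B$ be $\mathbb C^2$ with the uniform state. A morphism $G:M\otimes\mathbb B^{\otimes k}\to N\otimes\mathbb B^{\otimes k}$, with $k\ge1$, is a matrix of CP maps:
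$$G(x\otimes p_i)=\sum_jG_{ji}(x)\otimes p_j,$$
where the $p_i$ are the minimal projections. We claim that $F(G)_{ji}$ depends only on the map $G_{ji}$, and not on $k$, $i$, $j$, or the other entries.

Permuting the $p_i$ on either side reduces the claim to $i=j=1$. Tensoring with $\mathrm{id}_{\mathbb B}$ lets us compare two morphisms at the same $k$. Write $M\otimes\mathbb B^{\otimes k}=M\oplus L$, where $M$ is the first summand, and let $\lambda$ be the normalized restriction of the state to $L$. Define
$$K_M(x\oplus y)=x\oplus\lambda(y)1 .$$
This morphism is elementary. It equals $\iota^\sharp\alpha\iota$, where $\alpha$ acts on
$$(M\oplus L)\otimes L=(M\otimes L)\oplus(L\otimes L)$$
as the identity on the first summand and the flip on the second.

The morphism $K_NGK_M$ is determined by $G_{11}$. Indeed, it sends $x\oplus0$ to $G_{11}(x)\oplus c(x)1$, state preservation fixes the scalar $c(x)$, and unitality fixes the values on $0\oplus L$. The claim now follows from
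$$F(G)_{11}=\big(K_NF(G)K_M\big)_{11}=F(K_NGK_M)_{11}.$$

Every normal CP map with $T(1)\le1$ and $\psi T\le\varphi$ is an entry of the morphism
$$\widehat T=\begin{bmatrix}T&\varphi(\cdot)\,(1-T(1))\\ (\varphi-\psi T)(\cdot)\,1&\psi(T(1))\,\varphi(\cdot)\,1\end{bmatrix}.$$
Put $\widetilde F(T)=F(\widehat T)_{11}$. By the claim, $F$ acts on every $G$ by applying $\widetilde F$ to each entry. Taking $G=T\otimes\mathrm{id}_{\mathbb B}$ shows that $\widetilde F=F$ on morphisms and that $\widetilde F(0)=0$.

Next let $G=\widehat S\oplus\widehat T$, controlled by a second bit. With that bit as the ancilla, $\iota^\sharp G\iota=(\widehat S+\widehat T)/2$. The first entry of $F(\iota^\sharp G\iota)=\iota^\sharp F(G)\iota$ gives
$$\widetilde F\big(\tfrac12(S+T)\big)=\tfrac12\widetilde F(S)+\tfrac12\widetilde F(T).$$
Therefore $T\mapsto2^n\widetilde F(2^{-n}T)$, for large $n$, is a well-defined additive map of $\mathcal L_+$ into itself. It is monotone and rationally homogeneous, hence positively homogeneous. So it extends linearly to $\mathcal L$. Finally, (3.1) follows by applying $F$ to $(C\otimes\mathrm{id})\widehat T(C'\otimes\mathrm{id})$ and to $\widehat T\otimes\mathrm{id}$. ∎

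We keep the symbol $F$ for the extension. Call $C\in\mathcal L$ ***free*** if $F$ commutes with left and right composition by $C\otimes\mathrm{id}_L$, for every object $L$. Elementary morphisms are free. Free maps are closed under linear combinations, composites, and tensor products, and they satisfy $F(T\otimes C)=F(T)\otimes C$.

For $y\in N$ and $x\in M$, let $|y\rangle:\mathbb C\to N$ send $1$ to $y$, and let $\langle x|=\langle\!\langle x,\cdot\rangle\!\rangle:M\to\mathbb C$. Both lie in $\mathcal L$. For $x\ge0$ one has $0\le\langle x|\le\|x\|\varphi$.

**Lemma 3.3.** *If $x\in M$ and $y\in N$ have the same frequency, then $|y\rangle\langle x|$ is free. In particular, $|a\rangle$ and $\langle a|$ are free for $a$ in a centralizer.*

*Proof.* First, if $B\ne0$ and $C\otimes B$ are free, then so is $C$. Indeed,
$$F\big((C\otimes\mathrm{id})T\big)\otimes B=F\big((C\otimes\mathrm{id}\otimes B)(T\otimes\mathrm{id})\big)=\big((C\otimes\mathrm{id})F(T)\big)\otimes B,$$
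and the same argument applies to composition on the right.

Give $\mathbb M_2$ its tracial state. The projection $B$ onto $\mathbb Ce_{12}$ is free, since
$$B=\tfrac14\sum_{m=0}^3i^{-m}\operatorname{Ad}_{\operatorname{diag}(i^m,1)}.$$
Let $u$ be a unitary in the centralizer of $M$, and put $w=u\otimes e_{11}+1\otimes e_{22}$. Then $\operatorname{Ad}_w$ preserves the state, and $\operatorname{Ad}_w(\mathrm{id}\otimes B)=\ell_u\otimes B$, where $\ell_u$ is left multiplication by $u$. Hence $\ell_u$ is free. By linearity, $\ell_a$ is free for every $a$ in the centralizer. So are $|a\rangle=\ell_a|1\rangle$ and $\langle a|=\varphi\,\ell_{a^*}$.

For any $x$ and $y$,
$$\langle\!\langle x^*,x^*\rangle\!\rangle\;|y\rangle\langle x|=\big(\langle x\otimes x^*|\otimes\mathrm{id}_N\big)\big(\mathrm{id}_M\otimes|x^*\otimes y\rangle\big).\tag{3.2}$$
When the frequencies agree, both $x\otimes x^*$ and $x^*\otimes y$ lie in centralizers. The right side is then free. ∎

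We can now record how $F$ responds to an ancilla with a definite frequency. Let $Q_s$ be $\mathbb M_2$ with density proportional to $\operatorname{diag}(e^{-s},1)$. The matrix unit $e_{12}$ has frequency $s$ there. Let $e_s$ be its positive multiple of KMS norm one, and define
$$F_s(T)=(\mathrm{id}\otimes\langle e_s|)\,F(T\otimes|e_s\rangle),\qquad k(s)=F_s(\mathrm{id}_{\mathbb C})\in\mathbb C .$$

**Lemma 3.4.** *The maps $F_s$ commute with composition by free maps. They satisfy $F_0=F$ and $F_s(\mathrm{id})=k(s)\,\mathrm{id}$. Moreover:*

1. *If $b$ has frequency $s$ in any object, then*
$$F(T\otimes|b\rangle)=F_s(T)\otimes|b\rangle,\qquad F(T\otimes\langle b^*|)=F_s(T)\otimes\langle b^*|.$$
2. *If $x\mapsto[T_{ij}(x)]$ belongs to $\mathcal L_+(M,N\otimes\mathbb M_n)$, then $x\mapsto[F_{s_j-s_i}(T_{ij})(x)]$ is CP for all real $s_1,\dots,s_n$.*

*Proof.* Commutation with free maps follows from the definition. The first identity in (1) holds because
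$$T\otimes|b\rangle=(\mathrm{id}\otimes|b\rangle\langle e_s|)(T\otimes|e_s\rangle)$$
and $|b\rangle\langle e_s|$ is free. The second follows because $\langle b^*|$ is a multiple of $\langle b^*\otimes b|\,(\mathrm{id}\otimes|b\rangle)$ and $\langle b^*\otimes b|$ is free. Taking $b=1\in\mathbb C$ gives $F_0=F$, and (3.1) gives the formula for $F_s(\mathrm{id})$.

The hypothesis of (2) does not depend on the faithful state chosen on $\mathbb M_n$. Choose the density proportional to $\operatorname{diag}(e^{s_i})$, so that $e_{ij}$ has frequency $s_j-s_i$. Now apply $F$ to $\sum_{i,j}T_{ij}\otimes|e_{ij}\rangle$. ∎

Finally, define maps on each object $M$ by
$$\theta_s(x)=F_s(|x\rangle)(1),\qquad\theta=\theta_0 .$$
They describe the action of the twist on effects. They commute with free maps, so $\theta_s(1)=k(s)1$ and $\varphi\theta_s=k(s)\varphi$. If $b$ has frequency $s$ and $a$ lies in the centralizer, then
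$$\theta(x\otimes b)=\theta_s(x)\otimes b,\qquad F_s(T)(a)=\theta_s(T(a)).\tag{3.3}$$
The map $\theta$ is positive. Applying (3.3) with tracial matrix algebras shows that it is CP. A unital CP map preserving a faithful normal state is normal, so $\theta$ is a morphism.

## 4. The averaged rotated Petz recovery maps

Let $b\mathbb R$ be the Bohr compactification of $\mathbb R$, and let $\chi_s$ be the continuous extension of $t\mapsto e^{ist}$ to it. On a finite-dimensional object, $\gamma_t$ extends continuously to $t\in b\mathbb R$. The extension is a state-preserving automorphism that multiplies elements of frequency $s$ by $\chi_s(t)$. Definition 2.3 therefore makes sense on $\mathbf{States}$ for every regular probability measure on $b\mathbb R$.

**Theorem 4.1.** *A retrodiction family on $\mathbf{States}$ is stable if and only if it equals $\mathscr R^{\mathrm P,\mu}$ for a regular probability measure $\mu$ on $b\mathbb R$. The measure is unique.*

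*Proof.* Conditions (S1)–(S3) hold for $\mathscr R^{\mathrm P,t}$ with $t$ real. They extend to $t\in b\mathbb R$ by continuity, and they survive averaging.

Conversely, let $F$ be either twist of a stable family. Lemma 3.4(2), with all $T_{ij}=\mathrm{id}_{\mathbb C}$, shows that $k$ is positive definite. Also $k(0)=1$. Bochner's theorem for the discrete group $\mathbb R$ gives a unique $\mu$ with $k(s)=\int\chi_s\,d\mu$.

Let $x$ and $y$ have frequencies $r$ and $s$. In (3.2), the map $\langle x\otimes x^*|$ is free and $x^*\otimes y$ has frequency $s-r$. Hence
$$F(|y\rangle\langle x|)=k(s-r)\,|y\rangle\langle x|=F^\mu(|y\rangle\langle x|).\tag{4.1}$$
Such maps span $\mathcal L(M,N)$ in finite dimensions, so $F=F^\mu$. Equation (4.1) also shows that $F$ determines $k$, and hence $\mu$. ∎

It follows that every stable family on $\mathbf{States}$ has the full stabilization property of [PB23] and agrees with Bayesian inversion on commutative algebras. It also follows that stability can replace compositionality in the uniqueness theorem for the Petz map on $\mathbf{States}$.

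**Corollary 4.2.** *For a stable family on $\mathbf{States}$, compositionality and tensoriality are each equivalent to $\mu$ being a point mass in $b\mathbb R$. The only stable family on $\mathbf{States}$ with $\mathscr R(\mathscr R(T))=T$ for all $T$ is the Petz family.*

*Proof.* Point masses are compositional and tensorial. Conversely, either property extends from morphisms to $\mathcal L$: apply it to $\widehat S$ and $\widehat T$ with separate control bits, and take the first entry. By (4.1), it then gives $k(r+s)=k(r)k(s)$. So $k$ is a character and $\mu$ is a point mass.

Since $F^\mu$ commutes with $\sharp$, involutivity says $F^\mu F^\mu=\mathrm{id}$, or $k^2=1$. Then $|k|=1$, so each $\chi_s$ is constant $\mu$-almost everywhere. Thus $k$ is a character, and $k(s)=k(s/2)^2=1$. ∎

Write $\mathscr R_\psi(T)$ when the prior must be displayed. We call $\mathscr R$ ***continuous in the prior*** if $\mathscr R_{\psi_n}(T)(y)\to\mathscr R_\psi(T)(y)$ ultraweakly whenever $T$ and $y$ are fixed and $\psi_n\to\psi$ in norm, with all priors and predictions faithful.

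**Theorem 4.3.** *A retrodiction family on $\mathbf{States}$ or on $\mathbf W$ is stable and continuous in the prior if and only if it equals $\mathscr R^{\mathrm P,\mu}$ for a probability measure $\mu$ on $\mathbb R$. The measure is unique.*

*Proof.* If faithful normal states converge in norm to a faithful state, their standard vectors converge in norm and their modular automorphisms converge pointwise in the strong\* topology [Ta03, §IX.1]. Continuity of $\mathscr R^{\mathrm P,t}$ then follows from
$$\langle\!\langle\mathscr R^{\mathrm P,t}(T)y,x\rangle\!\rangle=\langle\!\langle\gamma_{-t}y,T\gamma_{-t}x\rangle\!\rangle$$
and the norm density of the functionals $\langle x|$ in the predual. Dominated convergence gives continuity of $\mathscr R^{\mathrm P,\mu}$.

For the converse, use the twist $F(T)=\mathscr R(T)^\sharp$. Given $x\in N$ with $\frac14\le x\le\frac34$, define $T:\mathbb C^2\to N$ by $T(p_1)=x$ and $T(p_2)=1-x$. By (3.3),
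$$\langle\!\langle y,\theta(x)\rangle\!\rangle_\psi=\langle\!\langle\mathscr R_\psi(T)y,p_1\rangle\!\rangle_{\psi T}.$$
By linearity, for all fixed $x,y\in N$,
$$\psi\mapsto\langle\!\langle y,\theta^{(N,\psi)}(x)\rangle\!\rangle_\psi\quad\text{is norm continuous.}\tag{4.2}$$
Taking $x=y=e_{12}$ in $Q_s$ shows that $k$ is continuous. Bochner's theorem for $\mathbb R$ then shows that $\mu$ is carried by $\mathbb R$. This finishes the proof for $\mathbf{States}$.

For $\mathbf W$, Appendix B shows that $\theta=\int\gamma_t\,d\mu$ on every object. Proposition A.1 then gives $F=F^\mu$. ∎

## 5. Recoverability of stable families

Let $T:(M,\varphi)\to(N,\psi)$ be a morphism. A ***test state*** is a normal state $\rho$ on $N$ with $\rho\le c\psi$ for some $c$. In finite dimensions, every state is a test state. Put
$$\operatorname{Loss}(T,\rho)=D(\rho\|\psi)-D(\rho T\|\varphi),\qquad \operatorname{Fid}_{\mathscr R}(T,\rho)=\operatorname{Fid}\big(\rho,\ \rho\,T\,\mathscr R(T)\big).$$
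We use Araki's relative entropy with natural logarithms, and Uhlmann's transition probability for $\operatorname{Fid}$. Both relative entropies are finite.

**Definition 5.1.** A family is ***uniformly recovering*** if for every $\eta>0$ there is a $\delta>0$ such that, for all morphisms and test states, $\operatorname{Loss}(T,\rho)<\delta$ implies $\operatorname{Fid}_{\mathscr R}(T,\rho)\ge1-\eta$.

We use one known recoverability theorem. For every morphism and test state,
$$\operatorname{Loss}(T,\rho)\ \ge\ -\int\log\operatorname{Fid}_{\mathscr R^{\mathrm P,t}}(T,\rho)\,d\beta(t).\tag{5.1}$$
This was proved in [JRSWW18] for type I factors, in [FHSW22] for inclusions of von Neumann algebras, and in [FH22] for general channels.

For the converse direction, we construct a channel in which a classical alternative occasionally produces a false signal. The test state never contains that alternative. Any probability that the reverse channel assigns to it is therefore an error.

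**Lemma 5.2.** *Let $\mathscr R$ be stable on $\mathbf C$, and let $\theta$ belong to the twist $F(T)=\mathscr R(T^\sharp)$. Let $(M,\varphi)$ be an object, let $0\le x\le1$ in $M$, let $\rho\le c\varphi$ be a faithful normal state, and let $0<\varepsilon<1$. There are a morphism $T$ in $\mathbf C$ and a test state $\tilde\rho$ such that*
$$1-\operatorname{Fid}_{\mathscr R}(T,\tilde\rho)\ge\varepsilon\,\rho(\theta x),\qquad \operatorname{Loss}(T,\tilde\rho)\le\frac{\varepsilon}{1-\varepsilon}\int\rho(\gamma_tx)\,d\beta(t).$$

*Proof.* Put $\kappa=\varepsilon\langle x|$ and $m=\kappa(1)$, so that $0\le\kappa\le\varepsilon\varphi$. Give $M\oplus\mathbb C$ the faithful prior $\psi=\frac12(\varphi-\kappa)\oplus\frac12(1+m)$. Define
$$T:M\otimes\mathbb B\to M\oplus\mathbb C,\qquad T(y_1\oplus y_2)=y_1\oplus\frac{\kappa(y_1)+\varphi(y_2)}{1+m}.$$
This map is unital and CP, and $\psi T=\frac12\varphi\oplus\frac12\varphi$. So it is a morphism. Take $\tilde\rho=\rho\oplus0$. Then $\tilde\rho T=\rho\oplus0$.

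Let $q=0\oplus1\in M\oplus\mathbb C$. The definition of the KMS adjoint gives $T^\sharp(q)=\varepsilon x\oplus1$. Since $q$ is central, (3.3) gives
$$\mathscr R(T)(q)=F(T^\sharp)(q)=\varepsilon\,\theta(x)\oplus1.$$
The recovered state thus assigns probability $\varepsilon\rho(\theta x)$ to $q$, while $\tilde\rho(q)=0$. Monotonicity of fidelity under the measurement $\{q,1-q\}$ proves the first inequality.

For the second, we have $\operatorname{Loss}(T,\tilde\rho)=D(\rho\|\varphi-\kappa)-D(\rho\|\varphi)$. Let $\zeta$ be the standard vector of $\rho$. Let $A$ and $B$ be the relative modular operators of $\varphi$ and $\varphi-\kappa$ with respect to $\rho$. Thus
$$A^{1/2}y\zeta=Jy^*\xi,\qquad A^{-it}yA^{it}=\gamma_t(y),\qquad D(\rho\|\varphi)=-\langle\zeta,(\log A)\zeta\rangle .$$
On the common form core $M\zeta$,
$$\|B^{1/2}y\zeta\|^2=(\varphi-\kappa)(yy^*)=\big\langle A^{1/2}y\zeta,(1-\varepsilon x)A^{1/2}y\zeta\big\rangle .$$
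The form norms of $A$ and $B$ are equivalent. Hence, for $u>0$, we have the equality of closed forms
$$B+u=(A+u)^{1/2}(1-Y_u)(A+u)^{1/2},\qquad Y_u=\varepsilon\Big(\frac A{A+u}\Big)^{1/2}x\Big(\frac A{A+u}\Big)^{1/2}.$$
Since $0\le Y_u\le\varepsilon$, we have $(1-Y_u)^{-1}-1\le Y_u/(1-\varepsilon)$. The resolvent formula for the logarithm gives
$$\operatorname{Loss}(T,\tilde\rho)=\int_0^\infty\big\langle\zeta,[(B+u)^{-1}-(A+u)^{-1}]\zeta\big\rangle\,du\le\frac\varepsilon{1-\varepsilon}\int_0^\infty\Big\|x^{1/2}\frac{A^{1/2}}{A+u}\zeta\Big\|^2du .$$
Substitute $u=e^v$ and use
$$\frac{u^{1/2}A^{1/2}}{A+u}=\int_{\mathbb R}\frac{e^{-itv}A^{it}}{2\cosh\pi t}\,dt .$$
By Plancherel's theorem, the last integral over $u$ equals
$$2\pi\int_{\mathbb R}\frac{\|x^{1/2}A^{it}\zeta\|^2}{4\cosh^2\pi t}\,dt=\int\rho(\gamma_tx)\,d\beta(t).\qquad∎$$

The next lemma uses a standard Fejér construction to show that finite-dimensional systems supply enough functions $t\mapsto\rho(\gamma_tx)$.

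**Lemma 5.3.** *Let $g_1,\dots,g_m$ be nonnegative continuous functions on $b\mathbb R$ with sum one. They can be approximated uniformly by functions $t\mapsto\omega(\gamma_tE_j)$, where $\omega$ is a state on a finite-dimensional object and $E_1,\dots,E_m$ are positive elements of it with sum one.*

*Proof.* After approximation, the $g_j$ are strictly positive trigonometric polynomials with sum one. Choose a basis $s_1,\dots,s_d$ of the group generated by their frequencies. Then $g_j(t)=G_j(e^{is_1t},\dots,e^{is_dt})$ for trigonometric polynomials $G_j$ on $\mathbb T^d$. By Kronecker's theorem, the $G_j$ are nonnegative with sum one.

Take the algebra of operators on the span of the monomials $z^n\in L^2(\mathbb T^d)$ with $0\le n_i<N$. Give it the diagonal density proportional to $e^{-n\cdot s}$. Let $E_j$ be the compression of multiplication by $G_j$, and let $\omega$ be the vector state of the normalized sum of these monomials. Then $\omega(\gamma_tE_j)$ is the Fejér mean of $G_j$ at $(e^{is_1t},\dots,e^{is_dt})$. These means converge uniformly as $N\to\infty$. ∎

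**Theorem 5.4.** *Let $\mathscr R$ be a stable retrodiction family on $\mathbf{States}$ or on $\mathbf W$. No continuity is assumed.*

1. *$\mathscr R$ is uniformly recovering if and only if $\mathscr R=\mathscr R^{\mathrm P,\mu}$ for a probability measure $\mu$ on $\mathbb R$ that is absolutely continuous with respect to Lebesgue measure.*
2. *For $0<C<\infty$, the following are equivalent:*
   - *(i) $-\log\operatorname{Fid}_{\mathscr R}\le C\operatorname{Loss}$ for all morphisms and test states;*
   - *(ii) $1-\operatorname{Fid}_{\mathscr R}\le C\operatorname{Loss}$ for all morphisms and test states;*
   - *(iii) $\mathscr R=\mathscr R^{\mathrm P,\mu}$ for a probability measure $\mu\le C\beta$.*

*Proof.* Suppose first that $\mathscr R=\mathscr R^{\mathrm P,\mu}$ with $d\mu=h\,d\beta$. Write $f(t)=\operatorname{Fid}_{\mathscr R^{\mathrm P,t}}(T,\rho)$. Fidelity is concave in each argument, so $\operatorname{Fid}_{\mathscr R}\ge\int f\,d\mu$. By (5.1), for every $a>0$,
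$$1-\operatorname{Fid}_{\mathscr R}\le\int(1-f)\,d\mu\le a\operatorname{Loss}+\mu\{h>a\}.$$
Hence $\mathscr R$ is uniformly recovering. If $h\le C$, then Jensen's inequality and (5.1) give
$$-\log\operatorname{Fid}_{\mathscr R}\le-\int\log f\,d\mu\le C\operatorname{Loss}.$$
This proves (iii)⇒(i). The implication (i)⇒(ii) follows from $1-f\le-\log f$.

Now suppose that $\mathscr R$ is uniformly recovering. Let $\mu$ be the measure on $b\mathbb R$ that Theorem 4.1 assigns to its restriction to $\mathbf{States}$. By Lemma 5.2 with $\varepsilon=\frac12$, for every $\eta>0$ there is a $\delta>0$ such that
$$\int\rho(\gamma_tx)\,d\beta(t)<\delta\quad\Longrightarrow\quad\rho(\theta x)\le\eta .\tag{5.2}$$
This holds for every object and every $0\le x\le1$. It holds for every normal state $\rho$, because faithful states dominated by a multiple of $\varphi$ are norm dense.

In finite dimensions, $\rho(\theta x)=\int\rho(\gamma_tx)\,d\mu$. Lemma 5.3 therefore shows that $\int g\,d\beta<\delta$ implies $\int g\,d\mu\le\eta$ for every continuous $g:b\mathbb R\to[0,1]$. By regularity and Urysohn's lemma, $\mu\ll\beta$ as measures on $b\mathbb R$. Thus $\mu$ is carried by $\mathbb R$ and is absolutely continuous. This proves (1) for $\mathbf{States}$. For $\mathbf W$, Appendix C deduces from (5.2) that $\theta=\int\gamma_t\,d\mu$ on every object, and Proposition A.1 completes the proof of (1).

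Finally, assume (ii). Then $\mathscr R$ is uniformly recovering, so $\mathscr R=\mathscr R^{\mathrm P,\mu}$. Apply (ii) to the channel of Lemma 5.2, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives
$$\int\rho(\gamma_tx)\,d\mu(t)\le C\int\rho(\gamma_tx)\,d\beta(t),$$
again for all normal states $\rho$ by density. By Lemma 5.3, $\int g\,d\mu\le C\int g\,d\beta$ for every continuous $g\ge0$ on $b\mathbb R$. Hence $\mu\le C\beta$. ∎

**Corollary 5.5.** *On $\mathbf{States}$ and on $\mathbf W$, the JRSWW family is the only stable retrodiction family that satisfies (1.1) for all morphisms and test states.*

*Proof.* Take $C=1$. A probability measure dominated by $\beta$ equals $\beta$. ∎

**Example 5.6.** Inequality (1.1) alone does not determine the recovery channel. Let $\mathcal E$ be a binary symmetric channel with crossover probability in $(0,\frac12)$ and uniform prior. Its JRSWW map is $\mathcal E$ itself. Write $\mathcal E=\mathcal G^2$ with $\mathcal G$ binary symmetric. By (1.1) for $\mathcal G$, the loss under $\mathcal G$ is at least $-\log\operatorname{Fid}(\rho,\mathcal E\rho)$. By data processing, the loss under $\mathcal E$ is at least the loss under $\mathcal G$. So the identity channel also satisfies (1.1) as a recovery map for $\mathcal E$.

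## 6. A summary of stable families and their measures

On finite-dimensional systems, each stable family is specified by one probability measure on $b\mathbb R$. Table 1 translates the properties considered in [PB23], and the recovery bounds, into conditions on that measure.

| Property of a stable family on $\mathbf{States}$ | Equivalent condition on $\mu$ |
|---|---|
| Inverting, stabilizing, Bayes on commutative algebras | always satisfied |
| Compositional, or tensorial | $\mu$ is a point mass |
| Involutive | $\mu=\delta_0$ |
| Continuous in the prior | $\mu$ is carried by $\mathbb R$ |
| Uniformly recovering | $\mu\ll\beta$ |
| $-\log\operatorname{Fid}\le C\operatorname{Loss}$ | $\mu\le C\beta$ |
| Inequality (1.1) | $\mu=\beta$ |

*Table 1. On $\mathbf W$, a stable family has one of the last four properties exactly when it equals $\mathscr R^{\mathrm P,\mu}$ with $\mu$ as indicated.*

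The Petz map and the JRSWW map are thus selected from the same class by different requirements. Involutivity selects the first, and inequality (1.1) selects the second.

We have not classified the stable families on $\mathbf W$ that are neither continuous nor uniformly recovering. Examples arise by replacing the integral in Definition 2.3 with a translation-invariant mean.

**Question 6.1.** Is every stable family on $\mathbf W$ the average of the rotated Petz maps against some mean on the bounded uniformly continuous functions on $\mathbb R$?

## Appendix A. Effects determine the twist

In infinite dimensions, elements of definite frequency need not span a dense subspace, and morphisms need not be limits of morphisms factoring through matrix algebras. The following argument replaces (4.1). Its use of projections is a form of the usual multiplicative domain argument.

**Proposition A.1.** *Let $F$ be a twist on $\mathbf W$, and let $\mu$ be a probability measure on $\mathbb R$. If $\theta=\int\gamma_t\,d\mu$ on every object, then $F=F^\mu$.*

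*Proof.* The twist $F^\mu$ has $F^\mu_s(T)=\int e^{ist}\gamma_tT\gamma_{-t}\,d\mu$. The hypothesis on $N\otimes Q_s$, together with (3.3), gives
$$F_s(S)(1)=F_s^\mu(S)(1)\qquad\text{for all }S\in\mathcal L.\tag{A.1}$$
In particular, $F_s(\mathrm{id})=F^\mu_s(\mathrm{id})$.

*Step 1: positive operators attached to $F$.* Fix $T\in\mathcal L_+(M,N)$. Its Stinespring space $\mathcal K$ is the Hilbert space obtained from the algebraic tensor product $M\odot H_N$ with the form
$$\langle a_1\otimes\zeta_1,a_2\otimes\zeta_2\rangle=\langle\zeta_1,T(a_1^*a_2)\zeta_2\rangle .$$
It carries commuting normal representations $\pi$ of $M$ and $\pi'$ of the commutant $N'$, acting on the first and second factors.

Let $M_0$ and $N_0$ be the algebras of entire analytic elements for $\gamma$. If $a$ belongs to either, then $a\xi=a'\xi$ for some $a'$ in the commutant. The vectors $a\otimes b\xi$, with $a\in M_0$ and $b\in N_0$, are total in $\mathcal K$. For such vectors $v_i=a_i\otimes b_i\xi$, put
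$$S_{ij}(x)=b_i^*\,T(a_i^*xa_j)\,b_j .$$
Then
$$\langle v_i,\pi(x)\pi'(y')v_j\rangle=\langle\xi,S_{ij}(x)y'\xi\rangle .$$
The map $x\mapsto[S_{ij}(x)]$ is CP. It belongs to $\mathcal L_+$, because
$$\psi S_{ii}(x^*x)\le\|b_i'\|^2\,\psi T(a_i^*x^*xa_i)\le c\,\|b_i'\|^2\|a_i'\|^2\,\varphi(x^*x).$$

Let $\mathcal V$ be the algebraic tensor product of $M_0$, $N_0$, and the trigonometric polynomials. It maps onto a dense subspace of $L^2(\mu;\mathcal K)$. For $x\in M$ and $y'\in N'$, define a sesquilinear form on $\mathcal V$ by
$$B_{x,y'}(v_i\chi_s,\,v_j\chi_r)=\big\langle\xi,F_{r-s}(S_{ij})(x)\,y'\xi\big\rangle .$$
By Lemma 3.4(2), this form is positive when $x$ and $y'$ are positive.

With $F^\mu$ in place of $F$, it is the form of $\Pi(x)\Pi'(y')$. Here $\Pi$ and $\Pi'$ are the commuting representations on $L^2(\mu;\mathcal K)$ given pointwise in $t$ by
$$\Pi(x)=\pi(\gamma_{-t}x),\qquad\Pi'(y')=\pi'(\Delta^{it}y'\Delta^{-it}).$$
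By (A.1), $B_{1,y'}$ is the form of $\Pi'(y')$ for $F$ as well.

Let $e\in M$ and $f\in N'$ be projections. Since $0\le B_{e,f}\le B_{1,f}$, the form $B_{e,f}$ is represented by an operator with $0\le A_{e,f}\le\Pi'(f)$. Put $A_e=A_{e,1}=A_{e,f}+A_{e,1-f}$. The two summands are supported under complementary projections. Hence
$$A_{e,f}=A_e\Pi'(f)=\Pi'(f)A_e.\tag{A.2}$$
It suffices to prove that $A_e=\Pi(e)$ for every $e$. Evaluating (A.2) on the constant function $1\otimes\xi$ then gives
$$\langle\xi,F(T)(e)f\xi\rangle=\langle\xi,F^\mu(T)(e)f\xi\rangle$$
for all $e$ and $f$, which implies $F(T)=F^\mu(T)$.

*Step 2: the case $T=\mathrm{id}_M$.* Here $\mathcal K=H_M$. Since $F_s(\mathrm{id})=F_s^\mu(\mathrm{id})$, equation (A.2) gives
$$\big\langle\xi\chi_s,\,(A_e-\Pi(e))\,\Pi'(y')\,\xi\chi_r\big\rangle=0$$
for all $s,r$ and $y'\in M'$. The operator $A_e-\Pi(e)$ commutes with $\Pi'(M')$. The functions $\Pi'(y')\xi\chi_r=\chi_r(t)\Delta^{it}y'\xi$ are total in $L^2(\mu;H_M)$. Therefore $A_e=\Pi(e)$.

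Evaluating on the constant function $b\xi$ now shows that $F(\omega)=F^\mu(\omega)$ for $\omega=\varphi(b^*\cdot b)$ with $b\in M_0$. These functionals span a norm-dense subspace of the predual.

*Step 3: all functionals.* Let $\theta'$ belong to the twist $T\mapsto F(T^\sharp)^\sharp$. For $0\le x\le1$, the Petz map of $\widehat{|x\rangle}$ has first entry $\langle x|$. The entrywise description in Lemma 3.2 therefore gives
$$F(\langle x|)=\langle\theta'x|=\langle x|\,\theta'^\sharp .$$
By the commutant Radon–Nikodym theorem, these functionals span $\mathcal L(M,\mathbb C)$. So $F$ is norm contractive on that space, as is $F^\mu$. Step 2 now gives $F=F^\mu$ on $\mathcal L(M,\mathbb C)$, for every $M$. By the second identity in Lemma 3.4(1), also $F_s=F_s^\mu$ there.

*Step 4: arbitrary $T$.* The form $B_{e,1}$ involves only the functionals $\psi F_{r-s}(S_{ij})=F_{r-s}(\psi S_{ij})$. By Step 3, it is unchanged when $F$ is replaced by $F^\mu$. Thus $A_e=\Pi(e)$. ∎

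## Appendix B. Continuous families on von Neumann algebras

We complete the proof of Theorem 4.3. On each object, put
$$Z=\theta-\int\gamma_t\,d\mu(t).$$
This map has norm at most $2$ for the KMS norm. It commutes with elementary morphisms and vanishes on finite-dimensional objects. It satisfies $Z(x\otimes a)=Z(x)\otimes a$ for $a$ in a centralizer. Statement (4.2) holds for $Z$, because both $\mathscr R$ and $\mathscr R^{\mathrm P,\mu}$ are continuous in the prior.

Suppose that $Z\ne0$ on some object $M$. We will transfer this discrepancy to a qubit, using unitaries that almost preserve the prior.

*Localizing the frequency.* The KMS completion of $M$ carries the unitary group $\gamma$. By the *spectrum* of a vector we mean its spectral support for this group. The operator $Z$ commutes with $\gamma$, kills $1$, and has range orthogonal to $1$. So there is a unit vector $v\perp1$ with $|\langle\!\langle v,Zv\rangle\!\rangle|=2c>0$.

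The quantity $\langle\!\langle v,Zv\rangle\!\rangle$ is additive over spectral pieces of $v$. Choose a suitable unit interval and bisect it repeatedly. This gives a real number $s$ and unit vectors $v_n\perp1$ with spectrum in $[s-\frac1n,s+\frac1n]$ and $|\langle\!\langle v_n,Zv_n\rangle\!\rangle|\ge2c$.

Approximate $v_n$ by elements of $M$ of mean zero. Then apply $\int g(t)\gamma_t\,dt$, where $g$ is integrable and its Fourier transform equals one on that interval and vanishes outside $[s-\frac2n,s+\frac2n]$. After normalization, we obtain $x_n\in M$ with
$$\varphi(x_n)=0,\quad\langle\!\langle x_n,x_n\rangle\!\rangle=1,\quad\operatorname{spec}(x_n)\subset[s-\tfrac2n,s+\tfrac2n],\quad|\langle\!\langle x_n,Zx_n\rangle\!\rangle|\ge c.\tag{B.1}$$
The spectral condition bounds $\|x_n\xi\|$ and $\|x_n^*\xi\|$ by a constant $c_1$.

*Bounding fourth moments.* The operator norms of the $x_n$ may diverge. In the infinite tensor power $P=(M,\varphi)^{\otimes\mathbb N}$, put
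$$X_n=m^{-1/2}\sum_{j=1}^mx_n^{(j)},\qquad m\ge\|x_n\|^4,$$
where $x^{(j)}$ is the copy of $x$ in the $j$th factor. The embeddings of the factors are elementary, and mean-zero elements of different factors are orthogonal. Hence $X_n$ also satisfies (B.1).

In the expectation of a word of length four in $X_n$ and $X_n^*$, every term with an index occurring exactly once vanishes. Each such expectation is therefore at most $3c_1^4+1$ in modulus.

*Coupling to a qubit.* Let $\psi$ be the product state on $N=P\otimes Q_s$. For fixed $0<\varepsilon<1$, define
$$b=1\otimes e_{12},\qquad h_n=X_n\otimes e_{21}+X_n^*\otimes e_{12},\qquad w_n=e^{i\varepsilon h_n},\qquad b_n=w_nbw_n^* .$$
The spectrum of $h_n$ lies in $[-\frac2n,\frac2n]$, and $\|h_n\xi\|$ is bounded. Thus
$$\|w_nJw_nJ\xi-\xi\|\le\varepsilon\|(h_n-Jh_nJ)\xi\|=\varepsilon\|(1-\Delta^{1/2})h_n\xi\|\longrightarrow0 .$$
So $\psi_n=\psi\circ\operatorname{Ad}_{w_n}$ converges to $\psi$ in norm. Since $\operatorname{Ad}_{w_n}:(N,\psi_n)\to(N,\psi)$ is an isomorphism, (4.2) gives
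$$\langle\!\langle b_n,Zb_n\rangle\!\rangle_\psi=\langle\!\langle b,Z^{(N,\psi_n)}b\rangle\!\rangle_{\psi_n}\longrightarrow\langle\!\langle b,Zb\rangle\!\rangle_\psi .$$
The map $Z$ commutes with the embedding of $Q_s$ and with its adjoint. Hence $Zb=0$ and $b$ is orthogonal to the range of $Z$. It follows that
$$\langle\!\langle b_n-b,Z(b_n-b)\rangle\!\rangle\longrightarrow0.\tag{B.2}$$

Write $b_n-b=i\varepsilon[h_n,b]+r_n$. Omitting the index $n$,
$$r\xi=wb(w^*-1+i\varepsilon h)\xi+(w-1-i\varepsilon h)b\xi-i\varepsilon(w-1)bh\xi .$$
Therefore
$$\|r\xi\|\le\varepsilon^2\big(\|h^2\xi\|+\|h^2b\xi\|+\|hbh\xi\|\big).$$
The fourth-moment bound makes this $O(\varepsilon^2)$, uniformly in $n$. Replacing $b$ by $b^*$ gives the same bound for $\|r^*\xi\|$. Since $\langle\!\langle r,r\rangle\!\rangle\le\|r\xi\|\|r^*\xi\|$, the KMS norm of $r_n$ is $O(\varepsilon^2)$.

Finally, $[h_n,b]=X_n\otimes(e_{22}-e_{11})$. The second factor lies in the centralizer and has KMS norm one. Hence
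$$\langle\!\langle b_n-b,Z(b_n-b)\rangle\!\rangle=\varepsilon^2\langle\!\langle X_n,ZX_n\rangle\!\rangle+O(\varepsilon^3),$$
uniformly in $n$. For small $\varepsilon$, this contradicts (B.1) and (B.2). So $Z=0$ on every object. ∎

## Appendix C. Uniformly recovering families on von Neumann algebras

We complete the proof of Theorem 5.4(1). We know that (5.2) holds and that $\mu\ll\beta$. Fix an object $(M,\varphi)$.

*Decomposing $\theta$ over time.* Let $x\ge0$ and let $\rho$ be a normal state. By Lemma 3.4(2), the function $s\mapsto\rho(\theta_sx)$ is positive definite. So it is the Fourier transform of a positive measure $\nu_{\rho,x}$ on $b\mathbb R$. Since $\theta_s(1)=k(s)1$, we have $\nu_{\rho,x}\le\|x\|\mu$.

For a Borel set $I\subset\mathbb R$, the formula $\rho(\Theta_Ix)=\nu_{\rho,x}(I)$ therefore defines a positive linear map $\Theta_I:M\to M$. These maps are countably additive in $I$ in the pointwise ultraweak sense, and
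$$\Theta_{\mathbb R}=\theta,\qquad\Theta_I(1)=\mu(I)1,\qquad\varphi\Theta_I=\mu(I)\varphi .$$
Kadison's inequality gives
$$\|\Theta_I(z)\xi\|\le\mu(I)\|z\xi\|\qquad\text{for self-adjoint }z.\tag{C.1}$$

Let $\omega$ and $E_j$ be as in Lemma 5.3, put $g_j(t)=\omega(\gamma_tE_j)$, and let $0\le x_j\le1$ in $M$. Decomposing $E_j$ by frequency and using (3.3), we find
$$(\rho\otimes\omega)\big(\theta(x_j\otimes E_j)\big)=\int g_j\,d\nu_{\rho,x_j}.$$
Apply (5.2) to the effect $\sum_jx_j\otimes E_j$ and the state $\rho\otimes\omega$. By regularity and Lemma 5.3, the indicators of any finite Borel partition $(I_j)$ of $\mathbb R$ are limits of such families $(g_j)$ in $L^1(\beta+\mu)$. We conclude that
$$\sum_j\int_{I_j}\rho(\gamma_tx_j)\,d\beta(t)<\delta\quad\Longrightarrow\quad\sum_j\rho(\Theta_{I_j}x_j)\le\eta .\tag{C.2}$$

*Identifying the pieces.* Fix a bounded interval $I$. Partition it into intervals $I_j$, choose $t_j\in I_j$, and put
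$$Y(x)=\sum_j\Theta_{I_j}(\gamma_{-t_j}x).$$
Let $e$ be a projection and let $\rho(e)=0$. As the mesh tends to zero, $\sum_j\int_{I_j}\rho(\gamma_{t-t_j}e)\,d\beta\to0$. Apply (C.2) with $x_j=\gamma_{-t_j}e$, and with the effect $0$ on the complement of $I$. This gives $\rho(Y(e))\to0$.

Since $0\le Y(e)\le1$, it follows that $Y(e)(1-e)\to0$ strongly. Likewise $Y(1-e)e\to0$. Because $Y(e)+Y(1-e)=\mu(I)1$, we get $Y(e)\to\mu(I)e$. Projections span a norm-dense subspace and the maps $Y$ are contractions. So $Y(x)\to\mu(I)x$ strongly for every $x\in M$.

Now let $y$ be self-adjoint, and put
$$\operatorname{osc}_y(\ell)=\sup_{|t|\le\ell}\|(\gamma_ty-y)\xi\|.$$
Suppose that $I$ has length $\ell$ and contains $t_0$. By (C.1),
$$\big\|\big(Y(\gamma_{t_0}y)-\Theta_I(y)\big)\xi\big\|\le\mu(I)\operatorname{osc}_y(\ell).$$
Letting the mesh tend to zero, we obtain
$$\Big\|\Big(\Theta_I(y)-\int_I\gamma_t(y)\,d\mu(t)\Big)\xi\Big\|\le2\mu(I)\operatorname{osc}_y(\ell).$$
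Sum this over a tiling of $\mathbb R$ by intervals of length $\ell$, and let $\ell\to0$. Since $\xi$ is separating, $\theta(y)=\int\gamma_t(y)\,d\mu(t)$. ∎
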